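# HOW LARGE A BATCH CAN A POOLED ROUTER SERVE? SHARP LIMITS OF BATCH-AWARE MIXTURE-OF-EXPERTS ROUTING ON GAUSSIAN TOKENS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Batch-aware hierarchical routing (BAR) cuts the memory traffic of a Mixture-of-Experts (MoE) layer by loading only $k$ of its $N$ experts, chosen from the sum of the $n$ tokens in a batch. We determine how far this design can be improved when tokens are i.i.d. Gaussian. Let each token request $v$ experts, let $L=\log(N/v)$, and let $\alpha$ be the fraction of requests that the best static pruning retains. As $L\to\infty$ with $n_*/n$ bounded, any router that reads only the sum retains at most $\Phi(\Phi^{-1}(\alpha)+\sqrt{n_*/n})+o(1)$ of the requests, where $n_*=2L$. If the router also reads the full second-moment matrix, the same bound holds with $n_*=2L^2$. Both bounds hold in every dimension and for every token-level router, and an explicit example attains them. Third moments behave differently. Top-$k$ selection by pooled polynomial scores of fixed degree $r$ has $n_*=(2L)^r/r!$, but a nonlinear readout of three moments retains every request when $n$ is at most both $k/v$ and the dimension. The main tool shows that the low-degree Hermite tensors of any bounded Gaussian density are close to those of a single mixture of shifts.

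## 1 INTRODUCTION

In batched MoE inference, every expert that some token requests must be fetched from memory. BAR (Anonymous, 2026) limits this traffic with a second router, which scores each expert by a linear function of the summed tokens and loads the top $k$. Its analysis proves zero classification error while reducing expert traffic by a factor of up to $N/k$.

That analysis uses noiseless orthonormal patterns and one decisive token per batch. In such a model the sum reveals exactly which tokens are present. In a serving batch, however, each token has its own requests, and the other $n-1$ tokens obscure it in the sum.

We ask how large such a batch can be before a pooled router loses its advantage over static pruning. We also ask whether a nonlinear readout or a richer pooled statistic would help. Our main contributions follow, and Table 1 summarizes them.

1. **A sharp limit for mean pooling.** On i.i.d. Gaussian tokens, the critical batch size is $2L$. No function of the sum asymptotically exceeds the curve that BAR's linear rule attains on an explicit example.

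2. **A sharp limit for covariance pooling.** Adding the second-moment matrix raises the critical batch size to $2L^2$, and no readout raises it further. This holds even in very high dimension, where the matrix reveals the span of the batch. It is our main technical result.

3. **An exponential jump at third order.** Pooled polynomial scores of any fixed degree serve only polylogarithmic batches. A nonlinear readout of three moments serves $k/v$ tokens exactly, provided the dimension is at least the batch size.

4. **An extension to noisy patterns.** For i.i.d. patterns of norm at most $\mu$ plus standard Gaussian noise, the advantage over static pruning vanishes when $n\gg\mu^2+L$ for means, and when $n\gg(\mu^2+L)^2$ for second moments.

Table 1: Critical batch size for i.i.d. Gaussian tokens in $\mathbb R^d$, as $L\to\infty$.

| Pooled moments | Top-$k$ of linear scores | Arbitrary readout |
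|---|---|---|
| order 1 | $2L$ (BAR) | $2L$ |
| order $\le2$ | $2L^2$ | $2L^2$ |
| order $\le3$ | $4L^3/3$ | at least $\min(d,\lfloor k/v\rfloor)$ |

### 1.1 Related Works

**Batch-aware expert selection.** Lynx (Gupta et al., 2024), XShare (Vankov et al., 2026) and BASE (Abbasi et al., 2026) evaluate routing decisions or costs for each token and then aggregate them. XShare notes that top-$k$ selection is optimal for the resulting additive objective. BAR aggregates the tokens first, and our results measure what this order of operations costs. Wong et al. (2026) use Gaussian tokens to study the rank of the token-level router.

**Pooled summaries in sparse attention.** The closest analysis of mean pooling is by Xiao et al. (2025), who derive a signal-to-noise ratio that decays as the inverse square root of the block size. Tian et al. (2026) improve block selection with second-order summaries. These works study particular scoring rules. Our first- and second-order bounds cover every rule.

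**Small sets in Gaussian space.** Our first-order bound is a short consequence of the theorem of Borell (1985). The scale $n\asymp L^2$ has a precedent in the Vector in Subspace problem. The protocol of Raz (1999) uses the same signal as our quadratic router, and Klartag & Regev (2011) use hypercontractivity to show that random subspaces sample small sets well. Their estimates have unspecified constants, whereas we obtain the exact limiting curve, which is the Gaussian trade-off curve of Dong et al. (2022). Our proof uses the Föllmer process (Lehec, 2013) and follows the localization idea of Eldan (2018; 2020). Eldan (2018) approximates measures of low gradient complexity by mixtures of shifts. We make no complexity assumption and approximate only the low-degree Hermite tensors.

## 2 POOLED BATCH-LEVEL ROUTING

### 2.1 Existing Routing Methods

A batch is a matrix $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$ with $n\ge2$. A token-level router assigns each token a set $T(x)\subset[N]$ of $v<N$ experts. A batch-level router loads a set $J(X)\subset[N]$ of $k$ experts.

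**Static pruning** uses a fixed $J$. **Frequency-based routing (FBR)** loads the $k$ experts that the batch requests most often. **BAR** loads the $k$ experts with the largest scores $\sum_j\langle w_s,x_j\rangle$.

### 2.2 Our Router Classes

**Order-$r$ routers.** Here $J$ is any measurable, possibly randomized function of the pooled moments
$$\textstyle\sum_jx_j,\quad\sum_jx_j^{\otimes2},\quad\dots,\quad\sum_jx_j^{\otimes r}.$$

**Degree-$r$ score routers.** Here $J$ consists of the $k$ experts with the largest scores $\sum_jP_s(x_j)$, where each $P_s$ is a polynomial of degree at most $r$. Ties are broken by index.

Every degree-$r$ score router is an order-$r$ router, and BAR has degree one.

## 3 THEORETICAL LIMITS OF POOLED ROUTING

### 3.1 Key Theoretical Insights

**(I1). Loading an expert is a hypothesis test.** The router must detect that one of the $n$ tokens lies in the region that requests the expert. That region typically has probability about $e^{-L}$ or more.

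**(I2). At low degree, every such region looks like a mixture of shifts (Lemma 1).** The shifts have length at most $\sqrt{2L}$. Such a shift moves a sum by at most $\sqrt{2L/n}$ standard deviations, and a sum of squares by about $\sqrt{2L^2/n}$ at most.

**(I3). Two moments cannot separate the tokens, but three can (Lemma 2 and Theorem 5).** A large rotation group mixes the tokens while preserving their first two moments. Averaging over it suppresses the high-degree information. The third moment breaks this symmetry.

### 3.2 Problem Setup

**(a) Data model.** Except in Theorem 6, the tokens are i.i.d. with law $\gamma=\mathcal N(0,I_d)$. The dimension $d$ and the measurable map $T$ are arbitrary, so $T$ may have been trained jointly with $J$.

**(b) Retention.** The quality of $J$ is the expected fraction of requests it retains:
$$R=\mathbb E\,\frac1{nv}\sum_{j=1}^n|T(x_j)\cap J|.$$
FBR maximizes $R$. To relate $R$ to output error, suppose the expert outputs $f_1(x),\dots,f_N(x)$ are orthonormal and the full layer returns $v^{-1/2}\sum_{s\in T(x)}f_s(x)$. Then $1-R$ is the mean squared error of the best linear combination of loaded experts, whatever gates or rerouting are used.

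**(c) Static baseline.** Let $p_s=\mathbb P(s\in T(x_1))$. The loads $\ell_s=p_s/v$ form a probability vector, and the best static pruning retains
$$\alpha=\max_{|A|=k}\ \sum_{s\in A}\ell_s.$$
We call $T$ *balanced* if $p_s=v/N$ for all $s$, in which case $\alpha=k/N$. Balance is assumed only where stated.

**(d) The limiting curve.** With $\Phi$ the standard normal distribution function, put
$$\beta_\theta(q)=\Phi\big(\Phi^{-1}(q)+\theta\big),\qquad\theta_r=\sqrt{\frac{(2L)^r}{r!\,n}}.$$

### 3.3 Formal Theoretical Results

We begin with two lemmas, in which $L$ is a free parameter. A *density* is a function $g\ge0$ with $\int g\,d\gamma=1$. Its $j$th Hermite tensor $\hat g_j$ is defined in Appendix A, normalized so that the density of $\mathcal N(u,I_d)$ has $\hat g_j=u^{\otimes j}$. Tensor norms are Euclidean.

**Lemma 1 (Bounded densities look like mixtures of shifts).** *Let $L\ge8$ and let $g\le e^L$ be a density. There is a random vector $U$ with $|U|^2\le2L$ such that*
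$$\|\hat g_j-\mathbb E\,U^{\otimes j}\|^2\le L^{-2/3}(66L)^j\qquad\text{for all }1\le j\le L.$$

One $U$ works for all these degrees, and the error does not depend on $d$. This reduces the next lemma to a one-dimensional calculation.

**Lemma 2 (Testing one token from two moments).** *Let $L\ge8$ and $\theta=\sqrt{2L^2/n}\le\Theta$. Let $\varphi(X)\in[0,1]$ depend only on $\sum_jx_j$ and $\sum_jx_jx_j^\top$. Then every density $g\le e^L$ satisfies*
$$\mathbb E[g(x_1)\varphi(X)]\le\beta_\theta(\mathbb E\varphi)+C_\Theta L^{-1/3},$$
*where $C_\Theta$ depends only on $\Theta$.*

From now on $L=\log(N/v)$.

**Theorem 1 (Limit of mean pooling).** *For Gaussian tokens, every order-1 router satisfies*
$$R\le\beta_{\theta_1}(\alpha)+\frac1n+\frac1{\sqrt{4\pi L}}.$$
*If $T$ is balanced, then also*
$$R\le\mathbb P\big(Z'>\Phi^{-1}(1-k/N)\ \big|\ Z>\Phi^{-1}(1-v/N)\big),\tag{1}$$
*where $(Z,Z')$ is a standard bivariate normal pair with correlation $n^{-1/2}$.*

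**Theorem 2 (Limit of covariance pooling).** *For Gaussian tokens with $L\ge8$ and $\theta_2\le\Theta$, every order-2 router satisfies*
$$R\le\beta_{\theta_2}(\alpha)+C_\Theta L^{-1/3}.$$

In particular, suppose $T$ is balanced, $L\to\infty$ and $n/L^2\to\infty$. Then an order-2 router with retention $R$ must load $(R-o(1))N$ experts, just as static pruning must. FBR achieves $R=1$ with $nv$ experts. At $n=\lceil L^3\rceil$ and constant $R>0$, the two traffic costs differ by a factor of order $e^L/L^3$.

**Theorem 3 (Limit of polynomial scores).** *Fix $r\ge1$, and let $L\to\infty$ with $\theta_r$ bounded. For Gaussian tokens, every degree-$r$ score router satisfies*
$$R\le\beta_{\theta_r}(\alpha)+o(1),$$
*uniformly in $d$, $k$, $T$ and the polynomials.*

One example shows that the curves in Theorems 1–3 cannot be lowered.

**Theorem 4 (Matching construction).** *Let $d=N$, and let $T(x)$ index the $v$ largest coordinates of $x$. Fix $r\ge1$ and let $P_s(x)=\mathrm{He}_r(\langle e_s,x\rangle)$, where $\mathrm{He}_r$ is the monic Hermite polynomial. Suppose $L\to\infty$, $k/N\to\alpha_0\in(0,1)$ and $\theta_r\to\theta<\infty$. Then, for Gaussian tokens, $T$ is balanced and $R\to\beta_\theta(\alpha_0)$.*

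For $r=1$, this is BAR with the same weights in both routers. At orders one and two, arbitrary readouts therefore have the same extremal curve as top-$k$ scores. At order three they do not.

**Theorem 5 (Three moments suffice).** *For Gaussian tokens with $n\le d$, some order-3 router agrees with FBR almost surely. It has $R=1$ whenever $nv\le k$. Conversely, for every $n$ and $d$, every batch-level router satisfies $R\le\alpha+\frac12\sqrt{N/(vn)}$.*

**Shared context.** Theorems 1–3 hold for any Gaussian token law, because both router classes are closed under affine substitutions. Suppose instead that the tokens are i.i.d. Gaussian given a batch-level context, such as a topic. Conditioning and the concavity of $\beta_\theta$ give the same bounds, with $\alpha$ replaced by the retention of the best context-dependent pruning. Well past the critical batch size, a pooled router thus gains nothing beyond what knowing the context would give.

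Finally, we return to pattern data. On noiseless orthonormal patterns $o$, the weights $w_s=\sum_{o:\,s\in T(o)}o$ make BAR coincide with FBR. Noise limits the batch sizes for which this can persist.

**Theorem 6 (Noisy patterns).** *Let $n\ge8$ and $x_j=m_j+z_j$. Assume that the $m_j$ are i.i.d. with $|m_j|\le\mu$, and that the $z_j$ are i.i.d. with law $\gamma$ and independent of them. Then, for an absolute constant $C$,*

*(i) every order-1 router has $R\le\alpha+(2\mu+\sqrt{2L})/\sqrt{2\pi(n-1)}$;*

*(ii) every order-2 router has $R\le\alpha+C\big((\mu^2+L)^2/n\big)^{1/4}$.*

We do not claim that the rates in Theorem 6 are sharp.

## 4 NUMERICAL ILLUSTRATION

Bound (1) has no error term, so it can be evaluated at practical sizes. Take $N=64$, $v=6$, $k=24$ and $n=32$, the sizes of one decoding step in the DeepSeek-MoE-16B experiment of Anonymous (2026). For Gaussian tokens and balanced $T$, static pruning retains $0.375$ of the requests, and (1) evaluates to about $0.50$. Retaining $90\%$ requires loading about $83\%$ of the experts, a traffic reduction of only about $1.2\times$.

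These values come from the formula, and we ran no experiments. They do not contradict the reported perplexities. A real model may have unequal loads, shared context, strongly clustered tokens, or requests that can be dropped at little cost. The constant in Theorem 2 is too large to be informative at these sizes.

## 5 CONCLUSION

For i.i.d. Gaussian tokens and large $N/v$, a batch-level router has critical batch size $2\log(N/v)$ if it pools one moment and $2\log^2(N/v)$ if it pools two, whatever its readout. Scores of any fixed polynomial degree remain polylogarithmic. Much larger batches can be served by evaluating each token's requests before pooling, or, in high dimension, by pooling enough to reconstruct the tokens. The sharp second-order curve for non-Gaussian tokens remains open.

## A PRELIMINARIES

**Hermite tensors.** Let $\tau_u(z)=e^{\langle u,z\rangle-|u|^2/2}$ be the density of $\mathcal N(u,I)$. Define symmetric tensors $H_j(z)$ by $\tau_u(z)=\sum_j\langle H_j(z),u^{\otimes j}\rangle/j!$, and set $\hat g_j=\int gH_j\,d\gamma$. For $\rho$-correlated standard Gaussian vectors $Z,Z'$ and $g,h\in L^2(\gamma)$, Mehler's formula and hypercontractivity (Nelson, 1973) state that
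$$\mathbb E\,g(Z)h(Z')=\sum_{j\ge0}\frac{\rho^j}{j!}\langle\hat g_j,\hat h_j\rangle\le\|g\|_{1+|\rho|}\|h\|_{1+|\rho|}.\tag{2}$$

**Level inequalities.** Every density $g\le e^K$ satisfies the standard bounds
$$|\hat g_1|^2\le2K,\qquad\sum_j\frac{\rho^j}{j!}\|\hat g_j\|^2\le e^{2K\rho}\quad(0\le\rho\le1),\qquad\|\hat g_j\|^2\le(2eK)^j\quad(1\le j\le2K).\tag{3}$$
For the first, Jensen's inequality gives $e^{\langle u,\hat g_1\rangle}\le e^{K+|u|^2/2}$, and we take $u=\hat g_1$. The second follows from (2) and $\int g^{1+\rho}d\gamma\le e^{K\rho}$. The third follows from the second with $\rho=j/(2K)$ and $j!\le j^j$.

**The curve $\beta_\theta$.** Set $\beta_\theta(q)=1$ for $q>1$. For $\theta\ge0$, the function $\beta_\theta(q)$ is nondecreasing in both arguments, concave in $q$, and 1-Lipschitz in $\theta$. Moreover,
$$\gamma(D-w)\le\beta_{|w|}(\gamma(D)),\qquad\beta_\theta(q+\delta)\le\beta_\theta(q)+e^{\theta^2/2}\sqrt\delta.\tag{4}$$
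The first inequality is the Neyman–Pearson lemma. The second combines subadditivity with the Cauchy–Schwarz bound $\beta_\theta(\delta)\le e^{\theta^2/2}\sqrt\delta$.

**Spherical coordinates.** If $\omega$ is a coordinate of a uniform unit vector in $\mathbb R^m$, then
$$\mathbb Ee^{t\omega}\le e^{t^2/(2m)}.\tag{5}$$

**Reduction to one token.** Let $q_s=\mathbb P(s\in J)$. Pooled routers are symmetric in the tokens, so
$$R=\sum_s\ell_s\,\mathbb P\big(s\in J\mid s\in T(x_1)\big),\qquad\sum_s\ell_sq_s\le\alpha,\qquad\sum_s\ell_s\log\frac1{p_s}\le L.\tag{6}$$
The last inequality is Jensen's. Terms with $p_s=0$ are omitted throughout.

## B PROOF OF MAIN LEMMAS

### B.1 Proof of Lemma 1

Put $\varepsilon=L^{-1/3}\le\frac12$ and $A=\sqrt{6eL}$. The density $f=(1-\varepsilon)g+\varepsilon$ takes values in $[\varepsilon,e^L]$. Let $B_t$ be a standard Brownian motion in $\mathbb R^d$, and let $Z\sim\gamma$. For $0\le t\le\varepsilon$, define
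$$h_t(x)=\mathbb Ef(x+\sqrt{1-t}\,Z),\qquad M_j(t)=\frac{\nabla^jh_t(B_t)}{h_t(B_t)}.$$
Then $M_j(0)=\hat f_j$, and each $M_j$ is bounded.

**Step 1: size bounds.** The tensor $(1-t)^{j/2}M_j(t)$ is the $j$th Hermite tensor of the density $z\mapsto f(B_t+\sqrt{1-t}\,z)/h_t(B_t)$. This density is at most $e^L/\varepsilon\le e^{(1+\varepsilon)L}$. By (3),
$$|M_1|^2\le2L\,\frac{1+\varepsilon}{1-\varepsilon},\qquad\|M_j\|\le A^j\quad(1\le j\le L).\tag{7}$$

**Step 2: approximate factorization.** Since $\partial_th_t+\frac12\Delta h_t=0$, we have $d[\nabla^jh_t(B_t)]=\nabla^{j+1}h_t(B_t)\cdot dB_t$, where the dot contracts the last index. Itô's formula for a quotient gives
$$dM_j=(M_{j+1}-M_j\otimes M_1)\cdot(dB_t-M_1\,dt).$$
Let $Q$ be the measure with density $h_\varepsilon(B_\varepsilon)$ relative to Wiener measure. By Girsanov's theorem, $B_t-\int_0^tM_1\,ds$ is a $Q$-Brownian motion. Hence $M_j$ is a $Q$-martingale. Itô's isometry and (7) give, for $1\le j\le L$,
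$$\mathbb E_Q\int_0^\varepsilon\|M_{j+1}-M_j\otimes M_1\|^2\,dt\le A^{2j}.$$

Now evaluate all the processes at one independent uniform time in $[0,\varepsilon]$. Let $\mathbb E$ average over this time and over $Q$. Then $\mathbb EM_j=\hat f_j$, and
$$\mathbb E\|M_{j+1}-M_j\otimes M_1\|\le A^j/\sqrt\varepsilon\le\varepsilon A^{j+1},$$
because $A\ge L^{1/2}=\varepsilon^{-3/2}$. Also,
$$\|M_{j+1}-M_1^{\otimes(j+1)}\|\le\|M_{j+1}-M_j\otimes M_1\|+A\|M_j-M_1^{\otimes j}\|.$$
By induction, $\mathbb E\|M_j-M_1^{\otimes j}\|\le(j-1)\varepsilon A^j$ for $1\le j\le L$.

**Step 3: rescaling.** Let $U=\lambda M_1$, where $\lambda=\sqrt{(1-\varepsilon)/(1+\varepsilon)}\ge1-\varepsilon$. By (7), $|U|^2\le2L$ and $\|M_1^{\otimes j}-U^{\otimes j}\|\le j\varepsilon A^j$. By (3), $\|\hat g_j-\hat f_j\|=\varepsilon\|\hat g_j\|\le\varepsilon A^j$. Adding the three errors gives
$$\|\hat g_j-\mathbb EU^{\otimes j}\|\le2j\varepsilon A^j\le\varepsilon(2A)^j.$$
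Finally, $(2A)^2=24eL\le66L$. □

### B.2 Proof of Lemma 2

**Step 1: averaging over rotations.** Let $\mathbf 1\in\mathbb R^n$ be the all-ones vector. If $O$ is orthogonal and $O\mathbf 1=\mathbf 1$, then $\varphi(XO)=\varphi(X)$, and $XO$ has the same law as $X$. Averaging over all such $O$ gives, for $h\in L^2(\gamma)$,
$$\mathbb E[h(x_1)\varphi]=\mathbb E[(\Pi h)\varphi],\qquad\Pi h(X)=\mathbb E_\xi\,h(X\xi).$$
Here $\xi=\mathbf 1/n+\sqrt{1-1/n}\,\xi_0$, and $\xi_0$ is a uniform unit vector in $\mathbf 1^\perp$.

Let $\xi'$ be an independent copy of $\xi$, and put
$$\rho=\langle\xi,\xi'\rangle=\tfrac1n+(1-\tfrac1n)\langle\xi_0,\xi_0'\rangle.$$
By (2),
$$\mathbb E(\Pi h)^2=\sum_j\mathbb E[\rho^j]\,\|\hat h_j\|^2/j!.\tag{8}$$
All moments $\mathbb E\rho^j$ are nonnegative, since $\langle\xi_0,\xi_0'\rangle$ is symmetric. By (5) and $L^2/n\le\Theta^2/2$,
$$\mathbb Ee^{66L|\rho|}\le2\exp\Big(\frac{66L}n+\frac{66^2L^2}{2n}\Big)\le C_\Theta.\tag{9}$$

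**Step 2: replacing $g$ by a mixture.** Take $U$ from Lemma 1. Let $h=g-\mathbb E_U\tau_U$ and $W_j=\|\hat h_j\|^2/j!$, so that $W_0=0$. Lemma 1 and the nonnegativity of the moments give
$$\sum_{j\le L}\mathbb E[\rho^j]W_j\le L^{-2/3}\,\mathbb Ee^{66L\rho}.$$

For the higher degrees, (3) and $|U|^2\le2L$ give $\sum_jt^jW_j\le4e^{2Lt}$ for $t\in[0,1]$. Apply this with $t=2|\rho|$ if $|\rho|\le\frac12$, and with $t=|\rho|$ otherwise. In both cases,
$$\sum_{j>L}|\rho|^jW_j\le4\cdot2^{-L}e^{4L|\rho|}.$$
By (8) and (9), $|\mathbb E[h(x_1)\varphi]|\le C_\Theta L^{-1/3}$. It therefore suffices to prove the claimed inequality for $\tau_u$ with $|u|^2\le2L$.

**Step 3: a single shift.** Let $q=\mathbb E\varphi$. The cases $u=0$ and $q\in\{0,1\}$ are trivial. Put $y=X^\top u/|u|$, a standard Gaussian vector in $\mathbb R^n$. Write $y=\bar y\mathbf 1+y^\perp$ with $y^\perp\perp\mathbf 1$, and let $b=|u|\sqrt{1-1/n}$. Then $\Pi\tau_u=\Lambda_1\Lambda_2$, where
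$$\Lambda_1=e^{|u|\bar y-|u|^2/(2n)},\qquad\Lambda_2=\mathbb E_{\xi_0}e^{b\langle y^\perp,\xi_0\rangle-b^2/2}.$$
These factors are independent and have mean one. Hence
$$\mathbb E|\Lambda_1\Lambda_2-\Lambda_2|=\mathbb E|\Lambda_1-1|\le|u|/\sqrt n\le\Theta L^{-1/2}.$$

The factor $\Lambda_2$ is a nondecreasing function of
$$Y=\frac{|y^\perp|^2-(n-1)}{\sqrt{2(n-1)}}.$$
So $\mathbb E[\Lambda_2\varphi]\le\mathbb E[\Lambda_2\mathbb 1\{Y>t\}]$, where $t$ is chosen so that $\mathbb P(Y>t)=q$.

Weighting by $\Lambda_2$ shifts $y^\perp$ by $b\xi_0$. This replaces $Y$ by
$$Y+\frac{b^2}{\sqrt{2(n-1)}}+\frac{2b\langle y^\perp,\xi_0\rangle}{\sqrt{2(n-1)}}.$$
The second term is at most $\theta$. The third is centered with variance at most $2\Theta^2/L$, so it exceeds $L^{-1/3}$ with probability at most $2\Theta^2L^{-1/3}$. By the Berry–Esseen theorem, the distribution function of $Y$ is within $\delta=C/\sqrt n\le C_\Theta/L$ of $\Phi$. Therefore
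$$\mathbb E[\Lambda_2\varphi]\le\beta_{\theta+L^{-1/3}}(q+\delta)+\delta+2\Theta^2L^{-1/3}.$$
By (4), the right side is at most $\beta_\theta(q)+C_\Theta L^{-1/3}$. □

## C PROOF OF THE THEOREMS

### C.1 Proof of Theorem 1

Let $\rho=n^{-1/2}$ and $z_p=\Phi^{-1}(1-p)$. For independent standard normals $Z_1,Z_2$, put
$$\Gamma(p,q)=\mathbb P\big(Z_1>z_p,\ \rho Z_1+\sqrt{1-\rho^2}\,Z_2>z_q\big).$$
Borell's theorem (see Mossel & Neeman, 2015) states that $\mathbb E\,\varphi(Z)\psi(Z')\le\Gamma(\mathbb E\varphi,\mathbb E\psi)$ for $\rho$-correlated standard Gaussian vectors and $[0,1]$-valued functions. Applying it to $x_1$ and $n^{-1/2}\sum_jx_j$ gives
$$R\le\frac1v\sum_s\Gamma(p_s,q_s).\tag{10}$$

The derivative $\partial_q\Gamma=\Phi\big((\rho z_q-z_p)/\sqrt{1-\rho^2}\big)$ decreases in $q$. Since $\sum_sq_s=k$, Jensen's inequality gives (1) for balanced $T$.

For general $T$, split according to whether $Z_1>\sqrt{2L}$. The total variation distance between $\mathcal N(0,1-\rho^2)$ and $\mathcal N(0,1)$ is at most $1-\sqrt{1-\rho^2}\le1/n$. Thus
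$$\Gamma(p,q)\le\frac{e^{-L}}{\sqrt{4\pi L}}+p\Big(\beta_{\theta_1}(q)+\frac1n\Big).$$
Insert this into (10), and use (6) and the concavity of $\beta_{\theta_1}$. □

### C.2 Proof of Theorem 2

Let $L'=L+\log L$ and $\theta'=\theta_2L'/L\le2\Theta$. The experts with $p_s<e^{-L'}$ have total load at most $Ne^{-L'}/v=1/L$. For each other expert, apply Lemma 2 with parameter $L'$ to
$$g=\mathbb 1\{s\in T(\cdot)\}/p_s,\qquad\varphi=\mathbb P(s\in J\mid X).$$
By (6) and concavity,
$$R\le\beta_{\theta'}(\alpha)+C_{2\Theta}L^{-1/3}+1/L.$$
The claim follows because $\theta'-\theta_2\le\Theta(\log L)/L$. □

### C.3 Proof of Theorem 3

Fix $\eta\in(0,1)$ and an integer $m\ge1$. Let $b=\sqrt{(2L)^r/r!}$. Since $\theta_r=b/\sqrt n$ is bounded, $n\to\infty$.

**Step 1: a uniform tail bound.** For large $L$, every centered polynomial $P$ of degree at most $r$ and variance one satisfies
$$\mathbb P\big(P(x_1)>(1+\eta)b\big)\le e^{-L}/L.$$
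For a single Wiener chaos, the sharp exponent is known (Major, 2007). We deduce the bound from Lemma 1. If it failed, the normalized indicator $g$ of this event would be at most $e^{L+\log L}$. Lemma 1 would then give the contradiction
$$(1+\eta)b\le\int gP\,d\gamma\le\Big(\sum_{j=1}^r\|\hat g_j\|^2/j!\Big)^{1/2}\le(1+o(1))b.$$

Let $\psi$ be a vector of at most $m+1$ orthonormal centered polynomials of degree at most $r$. A union bound over a fixed finite net of directions gives
$$\mathbb P\big(|\psi(x_1)|>(1+\eta)^2b\big)\le C_{m,\eta}\,e^{-L}/L.\tag{11}$$

**Step 2: estimating a rank by sampling.** Draw $s_1,\dots,s_m$ i.i.d. from $\ell$, independently of everything else. Under $\mathbb P_1$, draw $s_0$ uniformly from $T(x_1)$. Under $\mathbb P_0$, draw $s_0$ from $\ell$ independently of $X$. The tuple $\mathbf s=(s_0,\dots,s_m)$ has the same law in both cases, and $R=\mathbb P_1(s_0\in J)$.

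Let $E$ be the event that at most $(\alpha+\eta)m$ of the samples $s_1,\dots,s_m$ equal or outrank $s_0$. If $s_0\in J$, all such samples lie in $J$, whose load is at most $\alpha$. Hoeffding's inequality gives
$$R\le\mathbb P_1(E)+e^{-2\eta^2m}.$$
Among $m+1$ ranked samples, at most $t+1$ have at most $t$ others weakly ahead of them. By exchangeability,
$$\mathbb P_0(E)\le\alpha+\eta+1/m.$$

**Step 3: Gaussian approximation.** Given $\mathbf s$, let $\psi$ be an orthonormal basis for the span of the centered polynomials $P_{s_i}-\mathbb EP_{s_i}$. The sampled scores are affine functions of $S=\sum_j\psi(x_j)/\sqrt{n-1}$. Hence $E=\{S\in D\}$, where $D$ is a disjoint union of at most $2^m$ convex sets.

Hypercontractivity gives $\mathbb E|\psi(x_2)|^3\le C_{m,r}$. For normalized sums of $n-1$ i.i.d. isotropic vectors of dimension at most $m+1$, the error of normal approximation on convex sets is at most $C_m\mathbb E|\psi(x_2)|^3/\sqrt{n-1}$ (Bentkus, 2003). Under both laws, $x_2,\dots,x_n$ are independent of $(\mathbf s,x_1)$. So, uniformly,
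$$\mathbb P_i(E\mid\mathbf s,x_1)=\gamma\big(D-\psi(x_1)/\sqrt{n-1}\big)+o(1),\qquad i=0,1,$$
where $\gamma$ now has the dimension of $\psi$.

Under $\mathbb P_0$, we have $\mathbb E|\psi(x_1)|\le\sqrt{m+1}$. Hence $\mathbb E\gamma(D)\le\alpha+\eta+1/m+o(1)$.

Under $\mathbb P_1$, each value of $s_0$ has conditional probability at most $1/v$ given $x_1$. Summing (11) over the $N$ values shows that $|\psi(x_1)|\le(1+\eta)^2b$ with probability $1-o(1)$. By (4) and concavity,
$$R\le\beta_{(1+\eta)^2\theta_r}(\alpha+\eta+1/m)+e^{-2\eta^2m}+o(1).$$
Let $L\to\infty$, then $m\to\infty$, and then $\eta\to0$, using (4) again. □

### C.4 Proof of Theorem 4

Balance follows from symmetry. The normalized scores $G_s=\sum_jP_s(x_j)/\sqrt{r!\,n}$ are i.i.d. over $s$. Since $n\to\infty$, they converge in law to $\mathcal N(0,1)$. Since also $N\to\infty$, their $k$th largest value converges in probability to $\Phi^{-1}(1-\alpha_0)$.

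Draw $s$ uniformly from $T(x_1)$, and fix $\eta\in(0,1)$. Then
$$\mathbb P\big(\langle e_s,x_1\rangle>(1+\eta)\sqrt{2L}\big)\le e^Le^{-(1+\eta)^2L}\to0.$$
The number of coordinates of $x_1$ above $(1-\eta)\sqrt{2L}$ is binomial, and its mean divided by $v$ tends to infinity. By Chebyshev's inequality, it exceeds $v$ with probability tending to one. Thus $\langle e_s,x_1\rangle/\sqrt{2L}\to1$ in probability, and so $P_s(x_1)/\sqrt{r!\,n}\to\theta$ in probability.

The other tokens are independent of $(x_1,s)$. Therefore $G_s$ converges in law to $\mathcal N(\theta,1)$, and $R=\mathbb P(s\in J)\to\beta_\theta(\alpha_0)$. □

### C.5 Proof of Theorem 5

We use Jennrich's diagonalization (Leurgans et al., 1993). Almost surely, $X$ has full column rank and the numbers $a_j=\langle e_1,x_j\rangle$ are distinct and nonzero. The matrix $M=\sum_ja_jx_jx_j^\top$ is a slice of the third moment. Since $X^\top(XX^\top)^+X=I_n$,
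$$M(XX^\top)^+x_j=a_jx_j.$$
The matrix on the left has rank at most $n$, so these are all its nonzero eigenpairs. Scaling each eigenvector so that its first coordinate equals its eigenvalue recovers the tokens. The router can then run FBR.

For the converse, let $\hat\ell_s=|\{j:s\in T(x_j)\}|/(nv)$. It has mean $\ell_s$ and variance at most $\ell_s/(nv)$. Both $\hat\ell$ and $\ell$ are probability vectors, so
$$R\le\alpha+\tfrac12\sum_s\mathbb E|\hat\ell_s-\ell_s|\le\alpha+\tfrac12\sum_s\sqrt{\ell_s/(nv)}\le\alpha+\tfrac12\sqrt{N/(vn)}.\qquad\square$$

### C.6 Proof of Theorem 6

**Proof of (i).** The sum of the other tokens contains an independent $\mathcal N(0,(n-1)I)$ term. Hence $h_s(x)=\mathbb P(s\in J\mid x_1=x)$ is $\kappa$-Lipschitz, with $\kappa=(2\pi(n-1))^{-1/2}$. Gaussian concentration gives
$$\mathbb Ee^{t(h_s(z_1)-\mathbb Eh_s(z_1))}\le e^{t^2\kappa^2/2}.$$
By Jensen's inequality, conditioning on an event of probability $p_s$ raises the mean of $h_s(z_1)$ by at most $\kappa\sqrt{2\log(1/p_s)}$. Since $|h_s(x_1)-h_s(z_1)|\le\kappa\mu$,
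$$\mathbb P\big(s\in J\mid s\in T(x_1)\big)\le q_s+\kappa\big(2\mu+\sqrt{2\log(1/p_s)}\big).$$
Now apply (6) and the concavity of the square root.

**Proof of (ii).** Condition on $m_1,\dots,m_n$, and let $\bar m$ be the average of $m_2,\dots,m_n$. Let $\varphi=\mathbb P(s\in J\mid X)$. Let $q_s^\circ$ be its expectation when $x_1$ is replaced by an independent $\mathcal N(\bar m,I)$ vector. This number does not depend on $m_1$. We claim that if $z_1$ has density $g\le e^K$, then
$$|\mathbb E\varphi-q_s^\circ|\le C\big((K+\mu^2)/\sqrt n\big)^{1/2}.\tag{12}$$
We may assume $K+\mu^2\le\sqrt n$, since otherwise (12) is trivial.

*A random reflection.* Let $M$ have first column zero and $j$th column $m_j-\bar m$ for $j\ge2$. Then $Me_1=M\mathbf 1=0$ and $\|M\|_F^2\le n\mu^2$. At most $n/4$ singular values of $M$ exceed $2\mu$. So there is a subspace $V\perp\{e_1,\mathbf 1\}$, of dimension at least $3n/4-2\ge n/2$, on which $M$ has norm at most $2\mu$.

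Take a uniform unit vector $\xi_0\in V$, and put
$$\xi=\frac{\mathbf 1-e_1}{n-1}+\sqrt{1-\frac1{n-1}}\;\xi_0.$$
Then $|\xi|=1$, $\xi\perp e_1$ and $\langle\xi,\mathbf 1\rangle=1$. The reflection $O=I-(e_1-\xi)(e_1-\xi)^\top$ exchanges $e_1$ and $\xi$ and fixes $\mathbf 1$. Hence $\varphi(XO)=\varphi(X)$.

Put $a=M\xi$ and $c=m_1-\bar m-a$, so that $|c|\le4\mu$. Direct multiplication gives
$$Y:=XO-\bar m\mathbf 1^\top-M=ae_1^\top+c\xi^\top+[z_1,\dots,z_n]O.$$
Given $\xi$, the density of $Y$ relative to a standard Gaussian matrix is therefore
$$\Lambda_\xi(Y)=\tau_a(Ye_1)\,g_c(Y\xi),\qquad g_c(y)=g(y-c)\tau_c(y).$$
If $Y$ were standard Gaussian, $\varphi(\bar m\mathbf 1^\top+M+Y)$ would have expectation $q_s^\circ$. By Cauchy–Schwarz,
$$|\mathbb E\varphi-q_s^\circ|^2\le\mathbb E_{\xi,\xi'}\int\Lambda_\xi\Lambda_{\xi'}\,d\gamma-1,$$
where $\xi'$ is an independent copy of $\xi$, with corresponding vectors $a'$ and $c'$.

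*The second moment.* For $t\in[0,1]$, Jensen's inequality gives
$$\int g_c^{1+t}\,d\gamma\le\Big(\int g_c^2\,d\gamma\Big)^t\le e^{t(2K+|c|^2)}.$$
Under the Gaussian law, $Ye_1$ is independent of $(Y\xi,Y\xi')$. So (2) yields
$$\int\Lambda_\xi\Lambda_{\xi'}\,d\gamma\le\exp\big(|\langle a,a'\rangle|+(4K+32\mu^2)|\langle\xi,\xi'\rangle|\big).$$
Given $\xi_0$, the quantity $\langle a,a'\rangle$ is a linear form in $\xi_0'\in V$ of norm at most $4\mu^2$. Also $|\langle\xi,\xi'\rangle|\le\frac1{n-1}+|\langle\xi_0,\xi_0'\rangle|$. By (5), the exponent has sub-Gaussian norm $O((K+\mu^2)/\sqrt n)$. Its exponential therefore has mean $1+O((K+\mu^2)/\sqrt n)$, which proves (12).

*Summing over experts.* Let $p_s(m_1)=\mathbb P(s\in T(x_1)\mid m_1)$. Apply (12) with
$$g=\mathbb 1\{s\in T(m_1+\cdot)\}/p_s(m_1),\qquad K=\log(1/p_s(m_1)).$$
Average over $s$ with weights $p_s(m_1)/v$. As in (6), the average of $K$ is at most $L$. Since $q_s^\circ$ is independent of $m_1$, averaging over the patterns gives
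$$R\le\sum_s\ell_s\,\mathbb Eq_s^\circ+C\big((L+\mu^2)/\sqrt n\big)^{1/2}.$$
Finally, (12) with $g=1$ gives $\mathbb Eq_s^\circ\le q_s+C(\mu^2/\sqrt n)^{1/2}$, and (6) completes the proof. □
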